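# An Extremal Perspective on Bi-stability in Oscillator-Based Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Muehlebach showed that if a graph has a unique maximum cut, then every oscillator coupling with approximation ratio one has this cut as its only ground state. Their proof uses random rounding twice, once to determine the minimum energy and once to exclude other minimizers. We obtain both conclusions in one step. After passing to a piecewise affine coupling, we take the minimizer farthest from the max-cut configuration, and a single perturbation shows that its distance is zero. The proof needs no probability, rounding or induction, and no regularity of the coupling. The same perturbation shows that all local minima of the parabolic coupling on a connected graph are bi-stable.

## 1. Introduction

Networks of coupled oscillators turn combinatorial problems into the minimization of an energy over angles. For max-cut, the cosine coupling gives the rank-two relaxation of Burer, Monteiro and Zhang (2002). Its minimizers are in general spread around the circle, so they have to be rounded, or pushed towards two antipodal phases by an external signal (Wang and Roychowdhury, 2019).

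Steinerberger (2021a) replaced the cosine by other coupling functions and extended the random rounding analysis of Goemans and Williamson (1995) to them. The main theorem of Tong and Muehlebach (2023, Sec. 4) concerns the couplings whose approximation ratio equals one. It states that, when the maximum cut is unique, the energy is minimized only by placing the two sides of that cut at antipodal points. Ground states are therefore *bi-stable* without any external signal.

The decisive coupling is the piecewise affine one, for which the minimum energy is known from the argument of Goemans and Williamson. This coupling has also been studied deterministically. Steinerberger (2021b, Sec. 3.2) repeatedly rotates all points lying off a fixed diameter, and so deforms any configuration into an antipodal one without raising the energy. Erementchouk, Shukla and Mazumder (2023, Secs. 3.3 and 3.4) split each angle into a spin and a remainder and contract critical points to binary states. They also bound the number of clusters in a critical point by the number of binary states in its critical manifold, which is closely related to the uniqueness claim.

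In this article, we give a short proof of the theorem of Tong and Muehlebach from first principles. The perturbation we use is Steinerberger's rotation. Moving fractional coordinates in both directions is also a familiar device in polyhedral combinatorics (e.g., Nemhauser and Trotter, 1974), and taking a farthest point is the standard way to find an extreme point of a compact set. Our contribution is to apply the rotation at the minimizer *farthest from the claimed solution*. It is then needed only once, and optimality and uniqueness follow together.

## 2. Generalized coupling functions for max-cut

### 2.1 Cuts and angle configurations

Let $G=(V,E)$ be an unweighted undirected graph with $V=\{1,\dots,n\}$ and adjacency matrix $(a_{ij})$. A *cut* is an unordered pair $\{V_1,V_2\}$ of complementary subsets of $V$, one of which may be empty. Its *value* is the number of edges between $V_1$ and $V_2$.

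We represent angles by real numbers and couplings by $2\pi$-periodic functions $g:\mathbb R\to\mathbb R$. The *energy* of a configuration $\theta\in\mathbb R^n$ is
$$
L_g(\theta)=\sum_{i<j}a_{ij}\,g(\theta_i-\theta_j).
$$
A *rotation* of $\theta$ is any configuration congruent modulo $2\pi$ to $(\theta_1+c,\dots,\theta_n+c)$ for some $c\in\mathbb R$. Rotations preserve the energy, so uniqueness of a minimizer is necessarily understood up to rotation.

We call $\theta$ *binarized* if every $\theta_i$ lies in $\pi\mathbb Z$. Such a configuration encodes the cut that separates the even multiples of $\pi$ from the odd ones. If this cut has value $W$, and $g(0)=1$ and $g(\pi)=-1$, then
$$
L_g(\theta)=|E|-2W. \tag{1}
$$

### 2.2 Couplings with approximation ratio one

Let $h$ be the $2\pi$-periodic function given by
$$
h(x)=1-\frac{2|x|}{\pi},\qquad |x|\le\pi .
$$
It is continuous, and it is affine near every point outside $\pi\mathbb Z$.

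**Definition 1.** A coupling $g$ is *optimal* if $g(0)=1$, $g(\pi)=-1$, and $g\ge h$ everywhere.

Tong and Muehlebach work with the class $\mathcal G^*$ of even, differentiable couplings with values in $[-1,1]$ that satisfy $g(0)=1$, $g(\pi)=-1$ and
$$
\min_{x\in[0,\pi]}\ \frac{2}{\pi}\,\frac{x}{1-g(x)}=1 .
$$
Clearing the denominator gives $g\ge h$ on $[0,\pi]$, an inequality that is trivial where $g(x)=1$. Evenness and periodicity extend it to $\mathbb R$. Their hypotheses thus imply Def. 1, with or without differentiability.

**Remark 2.** Dropping differentiability is necessary for the theorem to have content. An optimal coupling satisfies $g(\pi\pm s)-g(\pi)\ge 2s/\pi$ for $0\le s\le\pi$, so it is not differentiable at $\pi$. Read literally, $\mathcal G^*$ is therefore empty and the original statement holds vacuously. We make no use of this. Def. 1 includes $h$, as well as the example that Tong and Muehlebach intend to cover, namely $g_2(x)=1-2x^2/\pi^2$ for $|x|\le\pi$.

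## 3. How to prove bi-stability without random rounding?

**Theorem 3** (Tong and Muehlebach). *Assume that $G$ has a unique maximum cut $\{V_1^*,V_2^*\}$. Set $\theta_i^*=0$ for $i\in V_1^*$ and $\theta_i^*=\pi$ for $i\in V_2^*$. Then, for every optimal coupling $g$, the global minimizers of $L_g$ are exactly the rotations of $\theta^*$.*

**Proof.** Since $L_g\ge L_h$, with equality at $\theta^*$, it suffices to treat $g=h$. Every configuration is a rotation of a point of the box
$$
B=\{\theta\in\mathbb R^n:\ \theta_1=\theta_1^*,\ \ |\theta_i-\theta_i^*|\le\pi\ \text{ for all } i\}.
$$
The minimizers of $L_h$ on $B$ form a non-empty compact set. Let $\theta$ be one that is farthest from $\theta^*$ in Euclidean distance. It suffices to show that $\theta=\theta^*$.

Set $v_i=0$ if $\theta_i\in\pi\mathbb Z$ and $v_i=1$ otherwise. For small $|t|$, the point $\theta+tv$ stays in $B$, because the coordinate bounds of $B$ are multiples of $\pi$. A difference $\theta_i-\theta_j$ changes only if $v_i\ne v_j$, and in that case it lies outside $\pi\mathbb Z$. Hence $L_h(\theta+tv)$ is affine near $t=0$. It has a minimum at $t=0$, so it is constant there.

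Thus both points $\theta\pm tv$ are minimizers for small $t>0$. If $v\neq0$, one of them is farther from $\theta^*$ than their midpoint $\theta$. So $v=0$, that is, $\theta$ is binarized. By (1) and $L_h(\theta)\le L_h(\theta^*)$, it encodes a maximum cut, which must be $\{V_1^*,V_2^*\}$. The only point of $B$ that encodes this cut is $\theta^*$. $\blacksquare$

**Remark 4.** The original proof computes the probability that a random line separates two points, and compares the resulting expected cut value with the energy. A second argument then treats the case of equality. It rests on the fact that a configuration not contained in a diameter rounds to at least two different cuts, each with positive probability. The proof above has none of these steps, and it never extracts a cut from a non-binarized configuration.

It also avoids the bookkeeping of the deterministic arguments. Steinerberger (2021b) follows each rotation to a collision and counts coincident or antipodal pairs to prove termination, which still leaves open whether other minimizers exist. Erementchouk et al. (2023) use a change of variables, an energy identity and an ordering of clusters. The choice of the farthest minimizer makes all of this unnecessary for Thm. 3.

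## 4. Why are local minima bi-stable as well?

Tong and Muehlebach observed bi-stable local minima in their simulations, and noted that their proof does not explain them. The perturbation above is local, so it also applies to this question.

**Proposition 5.** *Let $G$ be connected, and let $g$ be an even coupling that is strictly concave on $(0,\pi)$, such as $g_2$. Then every local minimizer of $L_g$ is a rotation of a binarized configuration.*

**Proof.** Rotate a local minimizer $\theta$ so that $\theta_1=0$, and define $v$ as before, so that $v_1=0$. If $v\ne0$, then by connectedness some edge $\{i,j\}$ has $v_i\ne v_j$. For each such edge, $\theta_i-\theta_j\notin\pi\mathbb Z$, so its term in $L_g(\theta+tv)$ is strictly concave near $t=0$. All other terms are constant. The sum is then strictly concave near $t=0$ and cannot have a local minimum there. Hence $v=0$. $\blacksquare$

## 5. Conclusion

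We proved the theorem of Tong and Muehlebach with one extremal choice and one perturbation, for all couplings with approximation ratio one. For strictly concave couplings on connected graphs, the same perturbation gives bi-stability of every local minimum, whether or not the maximum cut is unique. This covers the exact parabolic coupling $g_2$. Its smooth Fourier truncations, which are used in simulations, are not covered by our results.
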